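# Hazard Rates and the Kullback-Leibler Support of Feller Priors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Feller priors are mixture priors for a density on an interval, with a kernel generated by a regular natural exponential family. Petrone and Veronese (2010) proved that their Kullback-Leibler support contains every Feller mixture whose mixing distribution has compact support inside the interval. The assumptions are that the prior on the order has full support, and that the random mixing distribution has full weak support and no mass at the endpoints. We give a short proof of this theorem, based on hazard rates. In the natural parameter, the hazard rate of a Feller mixture is proportional to the mean function minus the derivative of a convex function. Consequently, for mixtures with convergent orders and mixing distributions on a common compact subinterval, weak convergence implies Kullback-Leibler convergence. The proof is the same for all regular families, whether continuous, lattice or neither. For the same priors, we deduce the Kullback-Leibler property at continuous densities with compact support inside the interval.

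*Key words and phrases:* Convexity, Feller operators, hazard rate, Kullback-Leibler support, mixture models, natural exponential family.

## 1. Introduction

Mixtures with a random mixing distribution are among the most common priors for an unknown density, and the first asymptotic question about them concerns their support. By the theorem of Schwartz (1965), the posterior is weakly consistent at a density $f_0$ if every Kullback-Leibler neighborhood of $f_0$ has positive prior probability. This property was established for Gaussian mixtures by Ghosal, Ghosh and Ramamoorthi (1999), and for Bernstein polynomials by Petrone and Wasserman (2002). In both cases the kernel has a closed form.

Petrone and Veronese (2010), henceforth PV, placed these priors in one class by combining the approximation operators of Feller (1971, Chap. VII) with a natural exponential family (NEF). Their main result on the class, Theorem 6, concerns a true density that is itself a Feller mixture, with mixing distribution supported on a compact subset of the open sample interval. It states that this density is in the Kullback-Leibler support whenever the priors on the order and on the mixing distribution have full support and the endpoints receive no mass. The difficulty is that the kernel of a general NEF is known only through an integral. As outlined in Section 4.2 of PV, their proof splits the divergence into two terms. It controls them through unimodality of the kernel, three further lemmas on the kernel, and separate continuity results in the order and in the mixing distribution.

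Wu and Ghosal (2008) give criteria for general kernels. Their Lemmas 2 and 3 assume integrability of logarithmic envelopes of the kernel, which is the hard part here. Their Lemma 3 also assumes equicontinuity in the mixing variable, which fails for the kernels of a discrete NEF.

We give a proof that requires no estimate of the kernel. The survival function of a Feller mixture is a ratio of two Laplace transforms, and we use the convexity of the logarithm of the numerator twice. First, it turns convergence of distribution functions (d.f.'s) into convergence of densities. Second, it makes the hazard rates of these mixtures comparable in the tails. The log-likelihood ratio is then dominated by logarithms of the true d.f. and of the true survival function. These are always integrable, because a continuous d.f. evaluated at its own random variable is uniform. No distinction between continuous and discrete families is needed.

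Several ingredients are not new. The mixture representation in Lemma 1 belongs to PV, and we reprove what we need of it. Bounding a mixture from below by its part over a compact set goes back to Ghosal, Ghosh and Ramamoorthi (1999). Passing from convergence of likelihood ratios to Kullback-Leibler convergence by domination is standard; see Wu and Ghosal (2008) and Nguyen (2026). Efron and Johnstone (1990) expressed Fisher information through hazard rates. Our contribution is the hazard comparison for Feller mixtures, in Lemma 2 and Proposition 1.

Section 2 treats Feller operators with a deterministic mixing distribution. Section 3 turns to priors and states the support theorems, and Section 4 discusses the assumptions. All proofs are in the Appendix, and none relies on a result of PV.

## 2. Feller Operators with Exponential Random Scheme

### 2.1. Preliminaries on the natural exponential family

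Let $\nu$ be a non-degenerate $\sigma$-finite measure on $\mathbb R$, and put $M(\theta)=\log\int e^{\theta z}\nu(dz)$. Throughout, the NEF is *regular*, meaning that $\Theta=\{M<\infty\}$ is non-empty and open. The mean function $\mu=M'$ is a smooth increasing bijection from $\Theta$ onto an interval $(a,b)$, possibly unbounded. We write $\theta(x)$ for its inverse and $V(x)=M''(\theta(x))>0$ for the variance function.

Let $\Lambda$ be the set of $k>0$ for which $kM$ is again the logarithm of a Laplace transform. It contains the positive integers. For $k\in\Lambda$ there is a measure $\nu_k$ such that

$$P_{k,\theta}(dz)=e^{k\{\theta z-M(\theta)\}}\nu_k(dz),\qquad \theta\in\Theta,$$

is a probability law with mean $\mu(\theta)$ and variance $M''(\theta)/k$. These laws form the *exponential random scheme* (ERS). We let $Z$ have law $P_{k,\theta}$, and write $E_{k,\theta}$ for expectation. For fixed $k$ the laws are mutually equivalent and their means fill $(a,b)$, so

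$$P_{k,\theta}(Z<y)>0\quad\text{and}\quad P_{k,\theta}(Z>y)>0\qquad\text{for all }y\in(a,b).\tag{2.1}$$

We use four textbook facts, where $\|\cdot\|$ denotes the supremum norm.

* **(F1)** A Laplace transform can be differentiated under the integral sign in the interior of its domain. The first two derivatives of its logarithm are the mean and the variance of the tilted measure (Brown (1986, Chap. 2)).
* **(F2)** If differentiable convex functions on an open interval converge pointwise to a differentiable function, their derivatives converge uniformly on compact sets (Rockafellar (1970, Theorem 25.7)).
* **(F3)** If d.f.'s converge weakly to a continuous d.f., they converge in $\|\cdot\|$ (Pólya's theorem).
* **(F4)** If moment generating functions converge near zero to that of a law $P$, the laws converge weakly to $P$ (Curtiss (1942)).

### 2.2. The mixture representation

We identify a d.f. with its probability measure. For $U$ concentrated on $(a,b)$, the Feller operator of order $k$ is

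$$B_{k,U}(x)=E_{k,\theta(x)}U(Z),\qquad a<x<b,$$

extended by $0$ for $x\le a$ and by $1$ for $x\ge b$. Clearly

$$\|B_{k,U}-B_{k,Q}\|\le\|U-Q\|.\tag{2.2}$$

**Lemma 1.** *If $U$ is concentrated on $(a,b)$, then $B_{k,U}$ is an absolutely continuous d.f. Its density is continuous and positive on $(a,b)$, and equals*

$$b_{k,U}(x)=\frac{k}{V(x)}E_{k,\theta(x)}\big[(Z-x)U(Z)\big]=\int h_k(x;y)\,dU(y),\tag{2.3}$$

*where $h_k(\cdot\,;y)=b_{k,\delta_y}$ and $\delta_y$ is the point mass at $y$.*

**Example 1 (discrete ERS).** In the Poisson scheme, $kZ$ is Poisson with mean $kx$. Here $B_{1,\delta_1}(x)=1-e^{-x}$, whereas $B_{1,\delta_y}(x)=1-(1+x)e^{-x}$ for $1<y\le2$. Thus $U\mapsto B_{k,U}$ need not be weakly continuous, and the proof of Theorem 1 must allow for this.

**Example 2 (continuous ERS).** In the Gaussian scheme with $V=1$, the kernel $h_k(\cdot\,;y)$ is the $N(y,1/k)$ density. In the Gamma scheme, it is the inverse-gamma density with parameters $(k,ky)$.

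### 2.3. Hazard rates and Kullback-Leibler convergence

It is convenient to move the mixture to the natural parameter space. For given $(k,U)$, put

$$G(\theta)=B_{k,U}(\mu(\theta)),\qquad S=1-G,\qquad g=G'.$$

By Lemma 1, $g>0$ and $0<G<1$ on $\Theta$. The hazard rate is $g/S$, and the reversed hazard rate is $g/G$.

**Lemma 2.** *Let $U$ be concentrated on a compact interval $[c,d]\subset(a,b)$.*

(i) *The function $\psi=M+k^{-1}\log S$ is smooth and convex, and $g/S=k(\mu-\psi')$.*

(ii) *On $\{\mu>d\}$, the ratio $g/\{S(\mu-d)\}$ is non-increasing and at least $k$.*

(iii) *On $\{\mu<c\}$, the ratio $g/\{G(c-\mu)\}$ is non-decreasing and at least $k$.*

So, far to the right, the hazard rate of each such mixture lies between two multiples of the same function $\mu-d$.

**Example 2 ctd.** For $k>k_0$, the ratio of the $N(y,1/k_0)$ density to the $N(y,1/k)$ density is unbounded. The ratio of their hazard rates tends to $k_0/k$ at $+\infty$.

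For densities $f$ and $q$, and with $\log^+=\max(\log,0)$, define

$$KL^+(f,q)=\int f\log^+\frac fq\ \ \ge\ \ KL(f,q)=\int f\log\frac fq\ \ \ge\ 0 .$$

Both quantities are unchanged by the substitution $x=\mu(\theta)$.

**Proposition 1.** *Let $k_n\to k_0$ in $\Lambda$, and let $U_0,U_1,\ldots$ be concentrated on one compact interval $[c,d]\subset(a,b)$. If $B_{k_n,U_n}\to B_{k_0,U_0}$ pointwise, then $KL^+(b_{k_0,U_0},b_{k_n,U_n})\to0$.*

Note that the $U_n$ themselves are not required to converge.

## 3. Support of Mixture Priors

Let $\Delta$ be the space of d.f.'s concentrated on the closure of $(a,b)$, with the weak topology. Let $\pi$ be a law for $(k,U)$ on $\Lambda\times\Delta$, with marginal $p$ for $k$ and conditional laws $\pi_U(\cdot\mid k)$. The *Feller prior* $\pi_B$ is the law of $B_{k,U}$. A density $f_0$ is in its *Kullback-Leibler support* if $\pi\{KL(f_0,b_{k,U})<\epsilon\}>0$ for every $\epsilon>0$. As in PV, we assume the following.

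**(A)** Almost surely $U$ is concentrated on $(a,b)$. For every $k$, $\pi_U(\cdot\mid k)$ gives positive probability to each non-empty open subset of $\Delta$.

The support of $p$ is the set of points of $\Lambda$ all of whose neighborhoods have positive $p$-probability.

**Theorem 1.** *Assume (A). Let $k_0$ be in the support of $p$, and let $U_0$ have compact support contained in $(a,b)$. Then*

$$\pi\{KL^+(b_{k_0,U_0},b_{k,U})<\epsilon\}>0\qquad\text{for every }\epsilon>0.$$

*In particular, $b_{k_0,U_0}$ is in the Kullback-Leibler support of $\pi_B$.*

Given Proposition 1, the proof only has to approximate d.f.'s. We replace $U_0$ by a continuous d.f. $W$, take $(k,U)$ close to $(k_0,W)$, and discard the small part of $U$ outside a compact interval.

**Remark.** (*Relation to Theorem 6 of PV*). PV require $p$ to be "positive": it charges the isolated points of $\Lambda$ and has a positive density on its intervals. This definition treats $\Lambda$ as made of such points and intervals, and the support of $p$ is then all of $\Lambda$. They also require the support of $U_0$ to be "strictly included" in $(a,b)$. We take this to mean compact inclusion, as Wu and Ghosal (2008) do; Section 4 shows that the statement is false if it only means a proper subset. Theorem 1 therefore contains their theorem, and removes its restriction to continuous or lattice schemes.

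Densities that are not mixtures can now be reached by approximation.

**Theorem 2.** *Assume (A), and let $p$ have unbounded support. Let $f_0$ be a density that vanishes outside a compact set $K\subset(a,b)$ and whose restriction to $K$ is continuous. Then $f_0$ is in the Kullback-Leibler support of $\pi_B$.*

This is Theorem 7 of PV in the form announced in the text preceding it, with support inside $(a,b)$. Their displayed statement allows support in $[a,b]$. We do not prove that version, and the next section gives a counterexample to it.

## 4. Final Remarks

The compactness assumptions cannot simply be deleted. Let $p$ have full support, and let $U$ be independent of $k$ with finitely many atoms. Give every number of atoms positive probability, draw the locations independently from a law on $(a,b)$ with full support, and use uniform Dirichlet weights. Then (A) holds. For $T\ge0$ and $t>0$, Jensen's inequality gives

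$$t\int Tf_0\le KL(f_0,q)+\log\int e^{tT}q .$$

Hence $KL(f_0,q)=\infty$ whenever $T$ has infinite mean under $f_0$ and a finite exponential moment under $q$. Nguyen (2026, Theorem 3.4) uses this argument for finite Gaussian mixtures.

In the Gaussian scheme, take $T(x)=x^2$ and $f_0=b_{k_0,U_0}$, where $U_0$ is concentrated on $[0,\infty)$ and has infinite second moment. In the Gamma scheme, take $T(x)=1/x$ and a continuous, compactly supported density $f_0$ on $[0,\infty)$ that is proportional to $1/\log(1/x)$ near zero. In the second case, $T$ is a finite mixture of gamma variables under $b_{k,U}$. In both cases $KL(f_0,b_{k,U})=\infty$ almost surely.

Our argument is qualitative and uses the order of the real line. It gives neither rates of posterior contraction nor a multivariate result. For particular kernels, Wu and Ghosal (2008) treat true densities outside the two classes considered here.

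## Appendix

### A.1. Proofs of the results in Section 2

**Proof of Lemma 1.** By (F1), $G(\theta)=E_{k,\theta}U(Z)$ is smooth. With $Z'$ an independent copy of $Z$,

$$g(\theta)=kE_{k,\theta}\big[(Z-\mu(\theta))U(Z)\big]=\frac k2E_{k,\theta}\big[(Z-Z')(U(Z)-U(Z'))\big].$$

The last integrand is non-negative. It is positive with positive probability by (2.1), since $U$ is not constant on $(a,b)$. Thus $g>0$. The identity $\theta'(x)=1/V(x)$ gives the first expression in (2.3). Writing $U(z)=\int 1\{y\le z\}\,dU(y)$ and applying Fubini's theorem gives the second, and also $G(\theta)=\int P_{k,\theta}(Z\ge y)\,dU(y)$.

It remains to show that $G$ tends to $0$ and $1$ at the two ends of $\Theta$. By bounded convergence, it suffices to treat $U=\delta_y$ with $y\in(a,b)$. Put $\phi(\theta)=M(\theta)-y\theta$ and fix $\theta_0\in\Theta$. Bounding the likelihood ratio $dP_{k,\theta}/dP_{k,\theta_0}$ by its value at $y$ gives

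$$P_{k,\theta}(Z<y)\le e^{-k\{\phi(\theta)-\phi(\theta_0)\}}\quad(\theta>\theta_0),\qquad P_{k,\theta}(Z\ge y)\le e^{-k\{\phi(\theta)-\phi(\theta_0)\}}\quad(\theta<\theta_0).$$

Finally, $\phi\to\infty$ at both ends of $\Theta$. At a finite end this follows from regularity and Fatou's lemma. At an infinite end it holds because $\phi'=\mu-y$ increases from $a-y<0$ to $b-y>0$. $\square$

**Proof of Lemma 2.** By the definition of $S$,

$$k\psi(\theta)=\log\int e^{k\theta z}\{1-U(z)\}\,\nu_k(dz).$$

The measure $(1-U)\nu_k$ is carried by $(-\infty,d]$. By (F1), $\psi'\le d$ and $\psi''\ge0$. Differentiating $\log S=k(\psi-M)$ gives (i). Therefore

$$\frac{g}{S(\mu-d)}=k\Big(1+\frac{d-\psi'}{\mu-d}\Big).$$

On $\{\mu>d\}$ the last fraction has a non-negative, non-increasing numerator and a positive, increasing denominator. This proves (ii).

Likewise, $\chi=M+k^{-1}\log G$ is obtained from the measure $U\nu_k$, which is carried by $[c,\infty)$. So $\chi'\ge c$ and $\chi''\ge0$, and (iii) follows from

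$$\frac{g}{G(c-\mu)}=k\Big(1+\frac{\chi'-c}{c-\mu}\Big).\qquad\square$$

**Proof of Proposition 1.** Attach the index $n\ge0$ to the functions associated with $(k_n,U_n)$. Put $\lambda_n=g_n/S_n$ and $r_n=\log(g_0/g_n)$.

*Convergence.* The convex functions $\psi_n=M+k_n^{-1}\log S_n$ converge pointwise to $\psi_0$. By (F2) and (F3),

$$g_n=k_n(\mu-\psi_n')S_n\to g_0$$

uniformly on compact subsets of $\Theta$. Since $g_0$ is continuous and positive, $r_n\to0$ uniformly on compact sets.

*Domination.* Fix $\theta_-$ and $\theta_+$ with $\mu(\theta_-)<c$ and $\mu(\theta_+)>d$. For $\theta\ge\theta_+$ and $n\ge0$, Lemma 2(ii) gives

$$k_n\le\frac{\lambda_n(\theta)}{\mu(\theta)-d}\le\frac{\lambda_n(\theta_+)}{\mu(\theta_+)-d}.$$

Both bounds are positive and converge to finite positive limits. Hence there is a constant $C$ such that $C^{-1}\le\lambda_n(\theta)/\lambda_0(\theta)\le C$ for all $n$ and all $\theta\ge\theta_+$. Integrating $\lambda_n\le C\lambda_0$ from $\theta_+$ to $\theta$ yields

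$$-\log S_n(\theta)\le-\log S_n(\theta_+)-C\log S_0(\theta).$$

The sequence $\log S_n(\theta_+)$ converges. So, for a constant $C'$,

$$r_n=\log\frac{\lambda_0}{\lambda_n}+\log S_0-\log S_n\le C'-C\log S_0\qquad\text{for }\theta\ge\theta_+ .$$

For $\theta\le\theta_-$, apply the same argument to $g_n/G_n$, using Lemma 2(iii) and integrating from $\theta$ to $\theta_-$. It gives the same bound with $G_0$ in place of $S_0$. On $[\theta_-,\theta_+]$ the $r_n$ are uniformly bounded. Altogether, for a constant $A$,

$$\max(r_n,0)\le A\,(1-\log G_0-\log S_0)\qquad\text{on }\Theta,\text{ for all }n .$$

The substitution $s=G_0(\theta)$ shows that the right side has $g_0$-integral

$$A\int_0^1\{1-\log s-\log(1-s)\}\,ds=3A.$$

By dominated convergence, $\int g_0\max(r_n,0)\,d\theta\to0$, which is the assertion. $\square$

### A.2. Proofs of the results in Section 3

**Proof of Theorem 1.** Write $F_0=B_{k_0,U_0}$ and $f_0=b_{k_0,U_0}$. Choose $[c,d]\subset(a,b)$ such that $(c,d)$ contains the support of $U_0$. By Proposition 1, there is $\eta>0$ such that, for $k\in\Lambda$ and $Q$ concentrated on $[c,d]$,

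$$|k-k_0|<\eta\ \text{ and }\ \|B_{k,Q}-F_0\|<4\eta\quad\Longrightarrow\quad KL^+(f_0,b_{k,Q})<\epsilon/2.\tag{A.1}$$

Decrease $\eta$ so that $1-2\eta>e^{-\epsilon/2}$.

For small $t>0$, the function $W_t(z)=t^{-1}\int_0^tU_0(z+s)\,ds$ is a continuous d.f. concentrated on $(c,d)$. By right-continuity, $W_t(z)\to U_0(z)$ at *every* $z$ as $t\downarrow0$. Bounded convergence and (F3) then allow us to fix $W=W_t$ with $\|B_{k_0,W}-F_0\|<\eta$.

The moment generating function of $P_{k,\theta}$ is $\exp[k\{M(\theta+s/k)-M(\theta)\}]$, which is continuous in $k$ for $s$ near zero. Since $W$ is bounded and continuous, (F4) and (F3) give $\|B_{k,W}-B_{k_0,W}\|\to0$ as $k\to k_0$. Hence $k_0$ has a neighborhood $N$ in $\Lambda$ on which $|k-k_0|<\eta$ and $\|B_{k,W}-F_0\|<\eta$. By (F3), the set $\mathcal W=\{U:\|U-W\|<\eta\}$ contains a weak neighborhood of $W$, so

$$\pi(N\times\mathcal W)=\int_N\pi_U(\mathcal W\mid k)\,p(dk)>0 .$$

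Take $(k,U)\in N\times\mathcal W$ with $U$ concentrated on $(a,b)$. Put $w=U(d)-U(c)$, which exceeds $1-2\eta$, and let $Q$ be $U$ conditioned on $(c,d]$. Then $\|Q-U\|\le1-w<2\eta$, so $\|B_{k,Q}-F_0\|<4\eta$ by (2.2). Also $b_{k,U}\ge w\,b_{k,Q}$ by (2.3). Now (A.1) gives

$$KL^+(f_0,b_{k,U})\le KL^+(f_0,b_{k,Q})-\log w<\epsilon.\qquad\square$$

**Proof of Theorem 2.** Fix $\epsilon>0$, and let $\tilde f\ge0$ be a bounded continuous extension of $f_0|_K$ to $\mathbb R$. The functions $(\tilde f+1/j)\max\{1-j\,\mathrm{dist}(\cdot,K),0\}$ majorize $f_0$, and their integrals tend to one as $j\to\infty$. Normalizing one with $j$ large gives a continuous density $u$, compactly supported in $(a,b)$ and positive on $K$, such that $f_0\le e^\epsilon u$. Let $U_*$ be its d.f.

We use the usual Korovkin estimate. Since $u$ is bounded and uniformly continuous, for each $\gamma>0$ there is a constant $L$ such that

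$$\big|(z-x)\{U_*(z)-U_*(x)\}-u(x)(z-x)^2\big|\le\gamma(z-x)^2+L(z-x)^4$$

for all $x$ and $z$. Under $P_{k,\theta(x)}$, the variable $Z-x$ has mean zero, variance $V(x)/k$ and fourth moment $3V(x)^2/k^2+M^{(4)}(\theta(x))/k^3$. Thus (2.3) gives

$$|b_{k,U_*}(x)-u(x)|\le\gamma+L\Big\{\frac{3V(x)}k+\frac{M^{(4)}(\theta(x))}{k^2V(x)}\Big\}.$$

So $b_{k,U_*}\to u$ uniformly on $K$ as $k\to\infty$. Choose $k_*$ in the support of $p$ so large that $f_*=b_{k_*,U_*}$ satisfies $u\le e^\epsilon f_*$ on $K$. Then $f_0\le e^{2\epsilon}f_*$ everywhere, and

$$KL(f_0,b_{k,U})\le2\epsilon+e^{2\epsilon}KL^+(f_*,b_{k,U}).$$

By Theorem 1, the right side is less than $3\epsilon$ with positive prior probability. $\square$
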